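# Unweighted Vertex Cover with Hard Capacities: a Randomized $f$-Approximation in Time $f^{O(1)}N^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unweighted Vertex Cover problem with Hard Capacities (VCHC) on multigraphs and hypergraphs. Each vertex comes in a limited number of copies, each copy serves a limited number of incident edges, and all edges must be served by as few copies as possible. Cheung, Goemans and Wong (SODA 2014) obtained the ratios $2.155$ for multigraphs and $2f$ for hypergraphs with edges of size at most $f$. Kao and Wong (SODA 2017) independently reached the ratio $f$. Their algorithms compute extreme points of a long sequence of linear programs.

We attain the ratio $f$ by a randomized algorithm that succeeds with high probability and runs in time $f^{O(1)}N^{1+o(1)}$, where $N$ is the total size of the edges, with parallel edges listed individually. There is no additive $\varepsilon$ in the ratio, and no capacity or multiplicity is violated. For fixed $f$ the running time is optimal up to a factor $N^{o(1)}$, and under the Unique Games Conjecture every smaller constant ratio is NP-hard to achieve.

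## 1 Introduction

A hypergraph whose edges have size at most $f$ is called an $f$-hypergraph. For ordinary vertex cover on such a hypergraph, the vertices of a maximal matching give an $f$-approximation in linear time. Khot and Regev [13] showed that, for fixed $f$, a smaller constant ratio is NP-hard to achieve under the Unique Games Conjecture, a proof of which has recently been announced [14]. So without capacities, a single algorithm has both the best constant ratio and the best running time.

We show that this remains true under hard capacities, up to randomization and a subpolynomial factor in the time. In VCHC, at most $m_v$ copies of a vertex $v$ may be selected, and each serves at most $k_v$ incident edges. All copies cost $1$. This restriction is necessary, since with weights the problem is as hard as set cover already on graphs [3].

**1.1 Prior Work.** When the number of copies is unlimited, Guha et al. [7] gave a primal-dual 2-approximation for graphs. Hard capacities were introduced by Chuzhoy and Naor [3], whose 3-approximation for simple graphs samples vertices from an LP solution and then patches the outcome. Gandhi et al. [6] lowered this ratio to 2. Saha and Khuller [15] gave the first constant ratios for multigraphs and hypergraphs, namely $38$ and $\max\{6f,65\}$. Cheung, Goemans and Wong [2] replaced sampling by an extreme point of a second LP, and obtained $1+2/\sqrt3$ and $2f$.

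The best published ratio is $f$, due to Kao [10] and Wong [19]; see [4] for a recent account and an extension. Both use iterative rounding. Kao's algorithm computes an optimal extreme point in each of $O(|E|)$ rounds. Wong also gives faster variants, which solve the natural relaxation and then a sequence of smaller covering LPs. The dual-fitting algorithm of Kao, Tu and Lee [11] takes a different route, but it exceeds the multiplicities $m_v$. We are not aware of an earlier almost-linear-time algorithm with any constant ratio for VCHC, even on multigraphs.

**1.2 Our Contributions and Approach.** Let $N=\sum_{e\in E}|e|$, and let OPT denote the optimal number of copies.

**Theorem 1.1.** *There is a randomized algorithm that, given a feasible unweighted VCHC instance on an $f$-hypergraph with $f\ge2$, returns a feasible solution of size at most $f\cdot\mathrm{OPT}$ with probability at least $1-1/N$. It runs in time $f^{O(1)}N^{1+o(1)}$.*

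In particular, multigraphs admit a randomized 2-approximation in time $|E|^{1+o(1)}$. The theorem improves both the ratios and the running time of [2], and it improves the running time of [10, 19] at the same ratio. Those algorithms are deterministic, and [10] also accepts edge demands written in binary, which we do not treat. Our hidden polylogarithmic factors are large.

The proof has three parts.

- **Solving a relaxation with few flows.** Once the fractional numbers of copies are fixed, assigning the edges is a minimum-cost flow problem. Its value is convex and has diminishing returns. A local search that moves all coordinates at once then needs only polylogarithmically many flow computations.
- **Rounding without extreme points.** We return to sampling and patching, as in [3, 6, 15]. Parallel edges destroy concentration, but if the largest contributors are added first, the expected number of patches is still small.
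- **Removing the error.** An approximate LP solution would lead only to the ratio $f+\varepsilon$. For multigraphs we first compute a combinatorial lower bound, and arrange that the error is proportional to costs on which the rounding has slack. For $f\ge3$ the rounding has slack unless nearly all fractional mass is on values close to $1/f$. In that case either the relaxation is noticeably below OPT, or a few maximal matchings reveal an independent set on which we can save.

Several ingredients come from earlier work. The prices in Section 5 are produced by the dual ascent of [7]. The proportional splitting of a hyperedge and the scaling by $1/(f-1)$ in Section 6 are from [2]. Lemma 3.1 uses the lattice argument of Topkis [18], and the averaged objective in Lemma 3.2 is in the spirit of non-oblivious local search [5]. Lemma 3.3 is a constructive form of a classical fact on majorization [9]. The martingale in Lemma 4.1 is the one behind Lundberg's ruin bound. Lemma 6.1 adapts the cut-matching game of Khandekar, Rao and Vazirani [12], discarding unmatched vertices as in [16]; a signed version of that game appears in [17]. In polynomial time, independent sets of this kind can be obtained by semidefinite programming [8].

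**Organization.** Section 2 fixes notation. Section 3 solves the relaxation, and Section 4 analyzes patching. Theorem 1.1 is proved for multigraphs in Section 5 and for $f\ge3$ in Section 6. Section 7 concludes, and the appendices contain four deferred proofs.

## 2 Problem Statement

An instance is a tuple $(V,E,k,m)$, where $E$ is a list of subsets of $V$, possibly with repetitions, and $k_v,m_v$ are nonnegative integers. Let $\delta(v)$ be the set of edges containing $v$. A solution selects $x_v\in\{0,\dots,m_v\}$ copies of each vertex and assigns each edge to one of its vertices, so that $v$ receives at most $k_vx_v$ edges. Its size is $\sum_vx_v$.

We assume that the instance is feasible and that $N\ge2$. After deleting useless vertices and copies, we may also assume $1\le k_v\le|\delta(v)|$ and $1\le m_v\le\lceil|\delta(v)|/k_v\rceil$. A *copy* is a pair $i=(v,j)$ with $1\le j\le m_v$, so there are at most $N$ copies. For a vector $x$ and a set $A$ we write $x(A)=\sum_{a\in A}x_a$.

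As observed in [3], it is enough to assign the edges fractionally.

**Lemma 2.1.** *Let $x\le m$ be integral. Suppose the edges can be assigned fractionally so that the loads exceed the capacities $k_vx_v$ by less than $1$ in total. Then one maximum flow computation finds a feasible integral assignment.*

**Proof.** Discarding the overload leaves a flow of value greater than $|E|-1$ in the assignment network. That network has integral capacities. $\square$

A *fractional cover* gives each copy $i=(v,j)$ a value $z_i$ and a *profile* $a_i\in\mathbb R^E_{\ge0}$ supported on $\delta(v)$, such that

$$1\ge z_{v,1}\ge z_{v,2}\ge\dots\ge z_{v,m_v}\ge0\qquad\forall v,\tag{2.1a}$$

$$\sum_e a_{v,j}(e)\le k_v\quad\forall v,j,\qquad\qquad\sum_j a_{v,j}(e)\le1\quad\forall v,e,\tag{2.1b}$$

$$\sum_i z_ia_i(e)\ge1\qquad\forall e.\tag{2.1c}$$

The profile records how much of each edge the copy offers to serve if it is selected.

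We use the following result of Chen et al. [1, Theorem 1.1]. Consider a network with $M$ arcs and integral data, whose lower and upper capacities are bounded by $C_1$ and whose costs are bounded by $C_2$. An exact minimum-cost flow can be found with high probability in time $M^{1+o(1)}\log C_1\log C_2$. Optimal node potentials then follow from one shortest path computation with negative lengths, which [1] also performs in almost-linear time. By a *flow computation* we mean finding both the flow and the potentials.

## 3 A Relaxation Solved by Few Flow Computations

For $\pi\in\mathbb R^E_{\ge0}$, let $T_{v,J}(\pi)$ be the sum of the $Jk_v$ largest entries of $\pi$ on $\delta(v)$, or of all these entries if there are fewer. A vector of *prices* $\alpha\in\mathbb R^E_{\ge0}$ is *admissible* if $T_{v,1}(\alpha)\le1$ for all $v$. For admissible prices and a fractional cover, put

$$\omega_{v,j}=1-\big(T_{v,j}(\alpha)-T_{v,j-1}(\alpha)\big),\qquad\xi_i=1-\alpha\cdot a_i.$$

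Both quantities lie in $[0,1]$. One may think of $\xi_i$ as the cost of copy $i$ after it has been refunded for its offers.

**Theorem 3.1.** *Let $1/\varepsilon\ge10$ be an integer, and let $\alpha$ be admissible, with a common denominator polynomial in $N/\varepsilon$. Let $U\subseteq V$ satisfy $\sum_{u\in U}\omega_{u,1}\le\varepsilon/2$. In time $\varepsilon^{-O(1)}N^{1+o(1)}$ one can find, with high probability, a fractional cover with $z_{u,1}=1$ for all $u\in U$ and*

$$\sum_iz_i(\xi_i-\varepsilon\omega_i)\le\mathrm{OPT}-\alpha(E)+\varepsilon.\tag{3.1}$$

*The profiles have $N(\log N/\varepsilon)^{O(1)}$ nonzero entries, and all numbers share a denominator with $(\log N/\varepsilon)^{O(1)}$ bits.*

For $\alpha=0$ this gives a fractional cover of value $(1+O(\varepsilon))\mathrm{OPT}$. Nonzero prices are needed only for multigraphs.

**3.1 The Flow Problem.** Let $\eta=\varepsilon/7$, $\zeta=\varepsilon/(6N)$ and $\Lambda=2N/\zeta$. Given $z$ satisfying (2.1a), let $\nu_{v,J}=z_{v,J}-z_{v,J+1}$, where $z_{v,m_v+1}=0$. Define $\Phi(z)$ as the value of

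$$\begin{aligned}\min\quad&\sum_{v,J}\big(\nu_{v,J}T_{v,J}(\alpha)-\alpha\cdot b_{v,J}\big)+\Lambda\sum_es_e\\\text{s.t.}\quad&s_e+\sum_{v\in e}\sum_Jb_{v,J}(e)\ge1&&\forall e\\&\sum_{e\in\delta(v)}b_{v,J}(e)\le Jk_v\nu_{v,J}&&\forall v,J\\&0\le b_{v,J}(e)\le\nu_{v,J},\quad s\ge0,\end{aligned}\tag{3.2}$$

where $b_{v,J}$ is supported on $\delta(v)$. Every summand of the objective is nonnegative.

LP 3.2 is a minimum-cost flow problem. Flow passes from a source through the nodes $(v,J)$ to the nodes $e$, or directly to $e$ at cost $\Lambda$. Each arc from a node $e$ to the sink has lower capacity $1$.

Let $\Omega_v(J)=\sum_{j\le J}\omega_{v,j}=J-T_{v,J}(\alpha)$. For each integer $\ell\ge0$, keep the largest $J\in\{1,\dots,m_v\}$ with $\Omega_v(J)\le\zeta(1+\eta)^\ell$, if there is one. The kept values form a set $\mathcal J_v$ of size $O(\eta^{-1}\log(N/\varepsilon))$. For a nonnegative vector $x=(x_{v,J})_{v\in V,J\in\mathcal J_v}$, define

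$$z_{v,j}(x)=\min\Big\{1,\sum_{J\ge j}x_{v,J}\Big\},\qquad F(x)=\Phi(z(x)).$$

We say that a function $F$ has *diminishing returns* if $F(x)-F(x+h)\ge F(x')-F(x'+h)$ whenever $x\le x'$ and $h\ge0$.

**Lemma 3.1.** *The function $F$ is convex and nonincreasing, takes values in $[0,\Lambda N]$, and has diminishing returns. Its value and a subgradient at a given point are obtained from one flow computation on $O(N\max_v|\mathcal J_v|)$ arcs.*

The proof is in Appendix A.

**3.2 A Local Search.** The next lemma uses no other structure of $F$.

**Lemma 3.2.** *Let $F:\mathbb R^n_{\ge0}\to[0,M]$ be convex and nonincreasing with diminishing returns, where $M\ge2$. Suppose $F$ is unchanged when a coordinate larger than $1$ is lowered to $1$. Let $w\ge0$ with $\sum_iw_i\le M$, and let $0<\eta<1/10$. With $(\log M/\eta)^{O(1)}$ queries for values and subgradients, one can find $\hat x\ge0$ such that*

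$$F(\hat x)+(1-5\eta)\,w\cdot\hat x\le F(x^*)+w\cdot x^*+\eta\qquad\text{for all }x^*\ge0.$$

**Proof.** Take weights $c_0,\dots,c_K$ that sum to $1$, with $c_\ell$ proportional to $(1+\eta)^\ell$. Let $s=\eta/(2K+2)$ and $q=1+s$, so that $q^{K+1}\le1+\eta$. Choose $K=O(\eta^{-1}\log(M/\eta))$ so that $c_0M\le\eta^2s/8$. Define

$$\tilde F(x)=\sum_{\ell=0}^Kc_\ell F(q^\ell x),\qquad G(x)=\tilde F(x)+w\cdot x,\qquad\Delta(x)=\tilde F(x)-\tilde F(qx)\ge0.$$

The function $\tilde F$ inherits all the hypotheses on $F$. Shifting the index of summation gives

$$\Delta(x/q)\le(1+\eta)\Delta(x)+c_0M.\tag{3.3}$$

Start with $x=\mathbf1$, and perform at most $R=\lceil\ln(4M/\eta)/(\eta s)\rceil$ rounds of the following steps.

1. Declare all coordinates active. While some coordinate is active, obtain a subgradient $-g$ of $\tilde F$ at $qx$, deactivate every $i$ with $g_i\le w_i$, and multiply the coordinates that are still active by $q$.
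2. If $\Delta(qx)\ge(1-4\eta)s\,w\cdot x$, stop. Otherwise replace $x$ by $x/q$.

A coordinate with $x_i\ge1$ has $g_i=0$, and $x_i\ge q^{-R}$ throughout. Hence Step 1 makes at most $R+1$ passes, and the total number of queries is $O(R^2K)$.

*Step 1 does not increase $G$.* A pass adds a vector $h\ge0$ with $x\le qx-h$. Diminishing returns and the subgradient inequality give

$$\tilde F(x)-\tilde F(x+h)\ge\tilde F(qx-h)-\tilde F(qx)\ge g\cdot h\ge w\cdot h.$$

*After Step 1 we have*

$$\tilde F(qx)+\Delta(qx)/s\le G(x^*).\tag{3.4}$$

Indeed, each coordinate $i$ was deactivated at a query point that is at most $qx$, and raising coordinate $i$ from that point gains at most $w_i$ per unit. By diminishing returns, the same holds from every point above $qx$. Raising one coordinate at a time, we get $\tilde F(qx)-\tilde F(qx+h)\le w\cdot h$ for all $h\ge0$. With $t=1-1/q$, convexity now yields

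$$\tilde F(qx)-t\,w\cdot x^*\le\tilde F(qx+tx^*)\le(1-t)\tilde F(q^2x)+t\tilde F(x^*).$$

This rearranges to (3.4), because $(1-t)/t=1/s$.

If Step 2 stops, (3.4) gives $\tilde F(qx)+(1-4\eta)w\cdot x\le G(x^*)$. If it does not stop, two applications of (3.3) give

$$G(x/q)-G(x)\le\big((1+\eta)^2(1-4\eta)-1/q\big)s\,w\cdot x+3c_0M\le-\eta s\,w\cdot x+3c_0M.$$

Moreover, (3.3) and (3.4) imply

$$G(x)-G(x^*)\le w\cdot x+\Delta(x)-\Delta(qx)/s\le w\cdot x+c_0M.$$

So a complete round turns a gap $\gamma=G(x)-G(x^*)$ into a gap of at most $(1-\eta s)\gamma+4c_0M$. The initial gap is at most $2M$. After $R$ complete rounds it is therefore at most $\eta$.

In either case, the final $x$ satisfies $\tilde F(qx)+(1-4\eta)w\cdot x\le G(x^*)+\eta$. Return $\hat x=q^{K+1}x$. The lemma follows from $F(\hat x)\le\tilde F(qx)$, $\hat x\le(1+\eta)x$ and $\tilde F(x^*)\le F(x^*)$. $\square$

**3.3 Proof of Theorem 3.1.** We need one more lemma, proved in Appendix B, to turn a flow into profiles.

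**Lemma 3.3.** *Let $z$ take at most $L$ distinct values, and let $b$ be feasible for LP 3.2 with $s=0$. Using $N(L\log N)^{O(1)}$ arithmetic operations, one can find profiles that satisfy (2.1b), have $O(NL)$ nonzero entries, and obey*

$$\sum_jz_{v,j}a_{v,j}=\sum_Jb_{v,J}\qquad\forall v.$$

*If $z$ and $b$ have a common denominator $D\ge2$, the profiles have one with $O(L^2\log D)$ bits.*

Apply Lemma 3.2 with $w_{v,J}=\Omega_v(J)/(1+\eta)$, and let $z'=z(\hat x)$. The query points have coordinates that are powers of $q$. Thus the flow problems have integral data with $(\log N/\varepsilon)^{O(1)}$ bits after scaling.

To choose $x^*$, take an optimal solution with $O_v$ copies of $v$. For each $v$ with $O_v\ge1$ there is $J\in\mathcal J_v$ with $J\ge O_v$ and $\Omega_v(J)\le(1+\eta)\Omega_v(O_v)+\zeta$. Set $x^*_{v,J}=1$ for this $J$, and set all other coordinates to $0$.

Let $z^*$ be the indicator vector of the copies $(v,j)$ with $j\le O_v$. The function $\Phi$ is nonincreasing by (A.1), and the optimal assignment is feasible for LP 3.2 at $z^*$. Hence

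$$F(x^*)\le\Phi(z^*)\le\sum_vT_{v,O_v}(\alpha)-\alpha(E)=\mathrm{OPT}-\alpha(E)-\sum_v\Omega_v(O_v).$$

Since $\omega\cdot z'\le(1+\eta)w\cdot\hat x$, we obtain

$$\Phi(z')+(1-6\eta)\,\omega\cdot z'\le\mathrm{OPT}-\alpha(E)+\eta+\zeta N.\tag{3.5}$$

In particular $\Phi(z')\le2N$, so an optimal flow for $z'$ has $\sum_es_e\le\zeta$.

Define $z_i$ by rounding $\min\{1,z'_i+\zeta\}$ up to a power of $1/(1+\eta)$, and then set $z_{u,1}=1$ for $u\in U$. We have $\Phi(z)\le\Phi(z')$ and $\omega\cdot z\le(1+\eta)(\omega\cdot z'+\zeta N)+\varepsilon/2$. So (3.5) gives

$$\Phi(z)+(1-\varepsilon)\,\omega\cdot z\le\mathrm{OPT}-\alpha(E)+\varepsilon.\tag{3.6}$$

We claim that every optimal flow for $z$ has $s=0$. By the max-flow min-cut theorem, some feasible flow has $s=0$ if

$$\sum_{v,J}\nu_{v,J}\min\{Jk_v,|A\cap\delta(v)|\}\ge|A|\qquad\forall A\subseteq E.$$

The left side is a combination of the $z_i$ with nonnegative integer coefficients, and it is at least $|A|-\zeta$ at $z'$. If some $z_i<1$ has a positive coefficient, then $z_i\ge z'_i+\zeta$ and the inequality holds. Otherwise it holds because the instance is feasible.

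Now suppose an optimal flow had $s\ne0$, and decompose the change from it to a flow with $s=0$ into simple cycles. One of these cycles decreases some $s_e$ and increases none. Its cost is at most $2|E|-\Lambda<0$, a contradiction.

Finally, apply Lemma 3.3 to an optimal flow for $z$. The result is a fractional cover with $\Phi(z)=\sum_iz_i(\xi_i-\omega_i)$, so (3.6) is exactly (3.1). $\square$

## 4 Patching the Largest Contributors First

A *row* is an inequality $X\ge r$, where $X=\sum_iA_iZ_i$, the coefficients $A_i$ are nonnegative, and the $Z_i\in\{0,1\}$ are independent with means $p_i$. Write $\mu=\mathbb EX$. All our rows have $r\le\mu$.

To *patch* a row, we switch zeros to ones in order of decreasing coefficient until the row holds. This uses the least possible number of switches, which we denote by $P$. If $r\le0$, then $P=0$. If some $A_i\ge r$, then $P\le1$.

**Lemma 4.1.** *Suppose $r\le\lambda\mu$ with $0<\lambda<1$, and let $0<\rho<1$ satisfy $\lambda\ln(1/\rho)\le1-\rho$. Then*

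$$\mathbb EP\le\Pr[X<r]+\frac{\rho}{1-\rho}.$$

*The choice $\rho=\lambda^2$ is always allowed.*

**Proof.** Sort the variables so that $A_1\ge A_2\ge\cdots$, and let $M_h=\sum_{i\le h}(\lambda p_i-Z_i)$. We have

$$\mathbb E\,\rho^{Z_i-\lambda p_i}=(1-p_i(1-\rho))\,e^{\lambda p_i\ln(1/\rho)}\le1.$$

So $\rho^{-M_h}$ is a nonnegative supermartingale, and $\Pr[\max_hM_h>j]\le\rho^j$.

Suppose $\max_hM_h\le j$, and switch the first $j$ zeros, or all zeros if there are fewer. Each prefix either gains $j$ ones or now consists only of ones. Thus the first $h$ variables contain at least $\sum_{i\le h}\lambda p_i$ ones, for every $h$. Summation by parts shows that now $X\ge\lambda\mu\ge r$. Hence $\Pr[P>j]\le\rho^j$. Sum this over $j\ge1$, and use $\Pr[P>0]=\Pr[X<r]$.

For $\rho=\lambda^2$, the condition is $t\le\sinh t$ with $t=\ln(1/\lambda)$. $\square$

For multigraphs we need a sharper estimate, proved in Appendix C.

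**Lemma 4.2.** *Suppose $A_i<r$ for all $i$, and $\mu\ge1.96\,r$. Then $\mathbb EP\le0.96$. Moreover, $\mathbb EP\le0.96\,(H-\mu)$ for every $H\ge\max\{1+2r,\sum_iA_i\}$.*

## 5 A 2-Approximation to VCHC on Multigraphs

The prices computed below give the lower bound $\alpha(E)$, and each edge can pay its price once to each endpoint. The remaining costs are charged to $\mathrm{OPT}-\alpha(E)$ through Theorem 3.1. We sample at rate $1.96$ rather than $2$, and the difference absorbs the error in (3.1).

Throughout this section, $\varepsilon=1/1000$ and $\sigma=\varepsilon/(2N^2)$.

**5.1 The Algorithm.**

1. *Prices.* Initially no edge has an owner. All unowned edges have a common price $t$, which rises from $0$ in steps of $\sigma$. Whenever the next step would make $T_{u,1}(\alpha)>1$ for some $u$, append one such $u$ to a list $U$ and set $t_u=t$. Make $u$ the *owner* of its unowned edges, whose prices stop rising. Continue until all edges are owned.

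   The resulting prices are admissible, and $\omega_{u,1}<\sigma N$ for $u\in U$. Every edge at $u\in U$ is owned by $u$ or by an earlier vertex, and it has price at most $t_u$. In particular, $t_u>0$.

2. *Relaxation.* Apply Theorem 3.1 to $\alpha$ and $U$.

3. *Fixed and random copies.* For $u\in U$, call the copy $(u,1)$ *basic*. Call $(u,2)$ basic as well if it exists and $\xi_{u,2}\le\xi_{u,1}/3$. A copy $i$ is *fixed* if it is basic or $z_i\ge0.505$. Every other copy is *random*, and has an independent indicator $Z_i$ with mean $p_i=1.96z_i\le0.99$.

4. *Rows.* Give each edge of size one a dummy second endpoint that has no copies. Let $y(e,v)$ be the sum of $a_i(e)$ over the fixed copies of $v$. For $e=uv$, put

   $$d_e=1-y(e,u)-y(e,v),\qquad R_e=\sum_{i\text{ random}}a_i(e)Z_i.$$

   By (2.1b) and (2.1c), we have $R_e\le1+d_e$ for every 0/1 vector $Z$, and $\mathbb ER_e\ge1.96\,d_e$.

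   Split the deficit $d_e$ between the endpoints. If $d_e\le0$, let $d(e,v)=d_e/2$ for both. If $d_e>0$, let $d(e,v)=d_e$ for the owner and $d(e,v)=0$ for the other endpoint. The two numbers

   $$g(e,v)=y(e,v)+2d(e,v)$$

   are nonnegative and sum to $1+d_e$.

   Next define shares $\theta(e,v)$ that sum to $1$ on each edge. The non-owner $v$ gets $g(e,v)/(1+d_e)$ rounded down to a multiple of $\sigma$, or $0$ if $d_e=-1$. The owner gets the rest. The row of $v$ is $X_v\ge r_v$, where

   $$X_v=\sum_{e\in\delta(v)}\alpha_e\theta(e,v)R_e,\qquad r_v=\sum_{e\in\delta(v)}\alpha_ed(e,v).$$

   For $v\notin U$ we have $r_v\le0$. For a dummy endpoint all these quantities vanish.

5. *Boosting.* Go through $U$ in order. If $\mathbb EX_u<1.96\,r_u$, call $u$ *boosted*. On every edge owned by $u$, replace $\theta(e,u)$ by $\max\{\theta(e,u),\bar\theta\}$ and lower the other share accordingly. Here $\bar\theta$ is the least multiple of $\sigma$ that makes $\mathbb EX_u\ge1.96\,r_u$.

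   The value $\bar\theta=1$ suffices, because only owned edges contribute positively to $r_u$. Later vertices of $U$ own no edge at $u$, so they do not change its row.

6. *Output.* Draw $Z$, and patch each row separately starting from this outcome. Select all fixed, sampled and switched copies, and assign the edges by Lemma 2.1.

Step 1 takes $O(N\log N)$ operations with a priority queue and prefix sums. Indeed, when $v$ has $d$ unowned edges, $T_{v,1}$ equals $t\min\{d,k_v\}$ plus the last $\max\{k_v-d,0\}$ prices that stopped rising at $v$. In Step 5, $\bar\theta$ is found by binary search. All numbers in the rows share a denominator with polylogarithmically many bits. The total time is therefore $N^{1+o(1)}$.

**5.2 Feasibility.**

**Lemma 5.1.** *If a 0/1 vector $Z$ satisfies all rows, then the fixed copies and the random copies with $Z_i=1$ can serve all edges.*

**Proof.** Let $o(e,v)$ be the total offer to $e$ of the selected copies of $v$. Assign to $v$ the amount

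$$\ell(e,v)=o(e,v)+d(e,v)-\theta(e,v)R_e.$$

The two amounts on an edge sum to $(1-d_e+R_e)+d_e-R_e=1$.

To see that they are nonnegative, let $v'$ be the other endpoint. Its random copies offer at most $1-y(e,v')$, so

$$\ell(e,v)\ge y(e,v)+d(e,v)-\theta(e,v)\big(1-y(e,v')\big).$$

If $d_e\le0$ or $v$ owns $e$, then $d(e,v)\ge d_e$, and so $y(e,v)+d(e,v)\ge1-y(e,v')$. Otherwise $d(e,v)=0$ and $\theta(e,v)\le y(e,v)$. In both cases $\ell(e,v)\ge0$.

By (2.1b), the capacity of $v$ is respected if

$$\sum_{e\in\delta(v)}\big(d(e,v)-\theta(e,v)R_e\big)\le0.$$

Every edge not owned by $v$ contributes a nonpositive term, which settles the case $v\notin U$. For $v\in U$, the owned edges have price $t_v$ and the others have price at most $t_v$. Hence $t_v$ times the sum is at most $r_v-X_v\le0$. $\square$

The rows are monotone in $Z$, so the output of Step 6 is feasible.

**5.3 Approximation Guarantee.** For $u\in U$, let $s_u=\xi_{u,1}$ if $u$ has one basic copy, and $s_u=\xi_{u,1}/2$ if it has two. Let $s_v=0$ for $v\notin U$. These amounts are set aside for patching.

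**Lemma 5.2.** *Every $u\in U$ satisfies $s_u+\sum_e\alpha_ey(e,u)\ge1$. Furthermore,*

$$2\,\mathrm{OPT}+3\varepsilon\ge2\alpha(E)+\sum_{i\text{ fixed}}\xi_i+1.01\sum_{i\text{ random}}p_i\xi_i+\sum_vs_v.\tag{5.1}$$

**Proof.** With one basic copy, the first claim holds because $\xi_{u,1}+\alpha\cdot a_{u,1}=1$. With two, its left side is at least $\xi_{u,1}/2+2-\frac43\xi_{u,1}\ge1$.

Now fix a vertex and omit it from the notation. By (2.1b), $\alpha\cdot(a_1+\dots+a_J)\le T_J(\alpha)$. Thus $\sum_{j\le J}\omega_j\le\sum_{j\le J}\xi_j$ for all $J$. Summation by parts gives $\sum_jc_j\omega_j\le\sum_jc_j\xi_j$ for every nonincreasing sequence $c\ge0$.

For a vertex outside $U$, take $c=z$. This gives

$$2\sum_jz_j(\xi_j-\varepsilon\omega_j)\ge(2-2\varepsilon)\sum_jz_j\xi_j.$$

For a vertex in $U$, take $c=(z_2,z_2,z_3,\dots)$, with $z_2=0$ if there is no second copy. This gives

$$2\sum_jz_j(\xi_j-\varepsilon\omega_j)+2\varepsilon\omega_1\ge2\xi_1-2\varepsilon z_2\xi_1+(2-2\varepsilon)\sum_{j\ge2}z_j\xi_j.$$

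If there are two basic copies, then $(2-2\varepsilon)\xi_1\ge\xi_1+\xi_2+s$. If there is one, then $2\xi_1=\xi_1+s$ and $z_2\xi_1\le3z_2\xi_2$. So for every vertex, the right side above is at least

$$\sum_{j\text{ basic}}\xi_j+s+(2-8\varepsilon)\sum_{j\text{ not basic}}z_j\xi_j.$$

We have $2-8\varepsilon=1.992$. Also $1.992z_i\ge1$ for a fixed copy that is not basic, and $1.992z_i\ge1.01p_i$ for a random copy. Summing over the vertices and applying (3.1) proves (5.1). $\square$

**Theorem 5.1.** *Given the fractional cover of Step 2, the output has size at most $2\,\mathrm{OPT}$ with probability at least $0.0004$.*

**Proof.** Let $P_v$ be the number of switches in the row of $v$, and put

$$G_v=\sum_{e\in\delta(v)}\alpha_eg(e,v),\qquad H_v=s_v+G_v+3\sigma|\delta(v)|.$$

Write the cost of each fixed or sampled copy as $\xi_i+\alpha\cdot a_i$. The second terms add up to

$$\sum_e\alpha_e(1-d_e+R_e)=2\alpha(E)+\sum_v(X_v-G_v).$$

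Together with (5.1), this shows that the size $C$ of the output satisfies

$$C-2\,\mathrm{OPT}\le0.01+\sum_{i\text{ random}}(Z_i-1.01p_i)\xi_i+\sum_v(P_v+X_v-H_v).\tag{5.2}$$

Call a term *good* if it is at most $Y-K$ for some random variable $Y\ge0$ and some constant $K$ with $\mathbb EY\le0.9996K$. The terms of the first sum are good. We show that the terms of the second sum are good too. By Lemma 5.2,

$$H_u\ge1+2r_u+3\sigma|\delta(u)|\qquad\forall u\in U.\tag{5.3}$$

*Suppose $v$ is not boosted.* Then $\theta(e,v)R_e\le g(e,v)+2\sigma$, so $X_v\le H_v$ for every 0/1 vector $Z$. There are three cases.

- If $r_v\le0$, then $P_v=0$ and the term is nonpositive.
- If $r_v>0$ and some coefficient is at least $r_v$, the term is again nonpositive. Either $P_v=0$, or else $P_v=1$ and $X_v<r_v$, in which case (5.3) applies.
- Otherwise Lemma 4.2 applies with $H=H_v$. Since all $p_i\le0.99$, we have $\mathbb EX_v\le0.99H_v$. Therefore
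  $$\mathbb E(P_v+X_v)\le0.96H_v+0.04\,\mathbb EX_v\le0.9996H_v.$$

*Suppose $v$ is boosted.* The minimality of $\bar\theta$ and (5.3) give

$$\mathbb EX_v\le1.96\,r_v+2\sigma|\delta(v)|\le0.98(H_v-1).$$

If some coefficient is at least $r_v$, then $P_v\le1$, and we take $Y=X_v$ and $K=H_v-1$. Otherwise $\mathbb EP_v\le0.96$ by Lemma 4.2, so $\mathbb E(P_v+X_v)\le0.98H_v$.

A sum of good terms is good. By Markov's inequality, it is nonpositive with probability at least $0.0004$. In that event (5.2) gives $C\le2\,\mathrm{OPT}$, since both sides are integers. $\square$

Repeating Step 6 $O(\log N)$ times and keeping the smallest solution proves Theorem 1.1 for $f=2$.

## 6 An $f$-Approximation to VCHC on $f$-Hypergraphs

Let $f\ge3$. A set of vertices is *independent* if it contains no edge. The following lemma is proved in Appendix D.

**Lemma 6.1.** *There is a number $\kappa=\Theta(f^{-4}\log^{-4}N)$, with $1/\kappa\ge36$ an integer, and a randomized algorithm with the following property. Given an $f$-uniform hypergraph with $n\le N$ vertices and at most $N$ edges, it returns an independent set $I$ in time $N(f\log N)^{O(1)}$. If the hypergraph has a vertex cover of size at most $(1+\kappa)n/f$, then $|I|\ge\kappa n/2$ with probability at least $1/2$.*

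**6.1 The Algorithm.** Set

$$p=\kappa/72,\qquad\tau=p^2/f,\qquad\varepsilon=\tau^2/(32f).$$

Apply Theorem 3.1 with $\alpha=0$ and $U=\emptyset$. Let $x_v=\sum_jz_{v,j}$, and discard the vertices with $x_v=0$. Lower the numbers $\sum_jz_{v,j}a_{v,j}(e)$ to numbers $y(e,v)\ge0$ that sum to $1$ on each edge. Then

$$y(e,v)\le x_v\le m_v,\qquad\sum_ey(e,v)\le k_vx_v,\qquad S:=f\,x(V)\le(1+3\varepsilon)f\cdot\mathrm{OPT}.$$

We first describe a subroutine $\mathrm{ROUND}(U,c)$. Write $W=V\setminus U$ and $Y_e=\sum_{u\in e\cap U}y(e,u)$. The subroutine requires $Y_e>0$ for all $e$, and $cfx_w\le1$ for all $w\in W$.

It selects $\lceil x_u\rceil$ copies of each $u\in U$. It selects one copy of each $w\in W$ independently with probability $cfx_w$, with indicator $Z_w$. A selected $w$ serves the amount $y(e,w)/((f-1)x_w)$ of each incident edge. This respects the capacity of $w$. Since $|e\cap W|\le f-1$, at most one unit of each edge is served in this way.

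The rest of $e$ is divided among $e\cap U$ in the proportions $\gamma(e,u)=y(e,u)/Y_e$. The load of $u\in U$ is then $\Gamma_u-X_u$, where

$$\Gamma_u=\sum_{e\in\delta(u)}\gamma(e,u),\qquad X_u=\sum_{w\in W}A_{u,w}Z_w,\qquad A_{u,w}=\sum_{e\ni u,w}\frac{\gamma(e,u)\,y(e,w)}{(f-1)x_w}.$$

Note that $\sum_wA_{u,w}\le\Gamma_u$ and $A_{u,w}\le\Gamma_u/2$. Put

$$\bar\mu_u=\sum_wA_{u,w}fx_w,\qquad\beta_u=\frac{fx_u}{\lceil x_u\rceil}-1\le f-1.$$

Then $\mathbb EX_u=c\bar\mu_u$ and $f\sum_ey(e,u)=f\Gamma_u-(f-1)\bar\mu_u$. The capacity $k_u\lceil x_u\rceil$ is at least $f\sum_ey(e,u)/(1+\beta_u)$. It therefore suffices to satisfy the row $X_u\ge r_u$, where

$$r_u=\Gamma_u-\frac{f\Gamma_u-(f-1)\bar\mu_u}{1+\beta_u}=\frac{\beta_u\Gamma_u-(f-1)(\Gamma_u-\bar\mu_u)}{1+\beta_u}.\tag{6.1}$$

The subroutine patches each row separately, adds all switched vertices, and applies Lemma 2.1.

To keep the numbers short, it computes coefficients and requirements to within $\upsilon=1/(10N^2)$, and it patches a row until the computed row holds to within $(N+1)\upsilon$. This takes no more switches than exact patching. The total overload is at most $2N(N+1)\upsilon<1$, which Lemma 2.1 allows.

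The algorithm is now as follows.

1. Partition $V$ into
   $$B=\{v:fx_v>1+\tau\},\qquad C=\{v:1-f\tau\le fx_v\le1+\tau\},\qquad L=\{v:fx_v<1-f\tau\}.$$
2. Apply Lemma 6.1 to the hypergraph on $C$ formed by the edges contained in $C$, and obtain $I\subseteq C$.
3. Run $\mathrm{ROUND}(U_1,1)$ with $U_1=\{v:fx_v\ge1\}$.
4. Run $\mathrm{ROUND}(U_2,1-p)$ with $U_2=B\cup(C\setminus I)$.
5. Return the smaller of the two solutions.

We check that these calls are valid. In Step 3, every edge has an endpoint with $y(e,v)\ge1/f$, and this endpoint lies in $U_1$.

Next, consider an edge on which $y$ is supported outside $B$. Each of its amounts is at most $(1+\tau)/f$. So it has exactly $f$ endpoints, and each carries at least $(1-f\tau)/f$. In particular, the hypergraph in Step 2 is $f$-uniform. Such an edge lies in $C$ but not in $I$, so $Y_e>0$ in Step 4. Every other edge has positive $y$ on $B$. Finally, $(1-p)(1+\tau)\le1$.

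**6.2 The Analysis.** When a single row is discussed, we omit the subscript $u$ and assume $r>0$, since otherwise there are no switches.

**Lemma 6.2.** *The expected size of the solution in Step 3 is at most*

$$S-\frac1{4f}\sum_{u\in U_1}\big(fx_u-\lceil x_u\rceil\big).$$

**Proof.** Here $\mu=\bar\mu\le\Gamma$. Let $D=\Gamma-\mu$. By (6.1) and $r>0$, we have $\beta\Gamma>(f-1)D$ and $r\le\beta\mu/(1+\beta)$. Also,

$$\Gamma-r=\frac{\Gamma+(f-1)D}{1+\beta}>\frac{(f-1)D}{\beta}.$$

Markov's inequality for $\Gamma-X\ge0$ gives $\Pr[X<r]\le\beta/(f-1)\le\beta/2$. Lemma 4.1 with $\lambda=\beta/(1+\beta)$ and $\rho=\lambda^2$ yields

$$\mathbb EP\le\frac\beta2+\frac{\beta^2}{1+2\beta}\le\Big(1-\frac1{4f}\Big)\beta.$$

Finally, $\beta\le fx_u-\lceil x_u\rceil$, and the expected number of sampled vertices is $f\,x(W)$. $\square$

**Lemma 6.3.** *If $f\,x(B)\le\tau S$, then for every independent set $I$ the expected size of the solution in Step 4 is at most*

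$$(1+17p^2)S-p\,f\,x(I\cup L).$$

**Proof.** Here $\mu=(1-p)\bar\mu$.

First let $u\in B$. By (6.1) and $p\le1/(2f)$,

$$r\le\Big(1-\frac1f\Big)\bar\mu\le\Big(1-\frac1{2f}\Big)\mu.$$

Lemma 4.1 gives $\mathbb EP\le2f$. So the vertices of $B$ and their patches cost at most $3f\cdot f\,x(B)\le3p^2S$ in expectation.

Now let $u\in C\setminus I$. Then $-p^2\le\beta\le\tau$ and $\bar\mu\le(1+\tau)\Gamma$. By (6.1), we have $r\le2p^2\Gamma$. Also $r>0$ forces $\bar\mu>(1-\tau)\Gamma$, so $\mu\ge(1-2p)\Gamma$.

The missing amount $Q=\sum_wA_w(1-Z_w)$ therefore has mean at most $2p\Gamma$. If $X<r$, then $Q>\mu-r\ge0.9\Gamma$, and hence

$$\sum_{w\ne w'}A_wA_{w'}(1-Z_w)(1-Z_{w'})\ge Q(Q-\Gamma/2)\ge0.36\,\Gamma^2.$$

By independence, the left side has mean at most $(\mathbb EQ)^2\le4p^2\Gamma^2$. So $\Pr[X<r]\le11.2p^2$. Since $r\le(p/2)\mu$, Lemma 4.1 gives $\mathbb EP\le12p^2$. The expected cost of $u$ and its patches is at most $1+12p^2\le(1+14p^2)fx_u$.

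The expected number of sampled vertices is $(1-p)f\,x(I\cup L)$. Adding the three contributions proves the lemma. $\square$

**Theorem 6.1.** *Given the fractional cover, the algorithm returns a solution of size at most $f\cdot\mathrm{OPT}$ with probability at least $\varepsilon/2$.*

**Proof.** We show that, with probability at least $1/2$ over $I$, one of the two solutions has expected size at most $(1-\varepsilon)f\cdot\mathrm{OPT}$. Markov's inequality then gives the theorem. Note that an expected size of $(1-4\varepsilon)S$ is small enough.

First suppose $f\,x(B)>\tau S$. Every $u\in B$ has $fx_u-\lceil x_u\rceil\ge\tau fx_u/2$. For $x_u>1$, this uses $\lceil x_u\rceil\le2x_u$ and $f\ge3$. So Lemma 6.2 gives the bound $(1-\tau^2/(8f))S=(1-4\varepsilon)S$.

From now on let $f\,x(B)\le\tau S$. Whenever

$$f\,x(I\cup L)\ge\kappa S/4,\tag{6.2}$$

Lemma 6.3 gives the bound $(1-p^2)S\le(1-4\varepsilon)S$. We may therefore assume $f\,x(L)<\kappa S/4$. Then

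$$|C|\ge\frac{(1-\tau-\kappa/4)S}{1+\tau}\ge(1-\kappa/3)S.$$

If $f\cdot\mathrm{OPT}>(1+\kappa)|C|$, then $f\cdot\mathrm{OPT}\ge(1+\kappa/2)S$, and the bound $S$ from Lemma 6.2 suffices.

Otherwise, the vertices of $C$ used by an optimal solution form a vertex cover of the hypergraph in Step 2, of size at most $(1+\kappa)|C|/f$. By Lemma 6.1, with probability at least $1/2$ we have

$$f\,x(I)\ge(1-p^2)\,\kappa|C|/2\ge\kappa S/4,$$

so (6.2) holds. $\square$

Repeating Steps 2–5 $O(\varepsilon^{-1}\log N)$ times proves Theorem 1.1 for $f\ge3$, since $1/\varepsilon=(f\log N)^{O(1)}$.

## 7 Conclusion

For every fixed $f$, unweighted VCHC has a randomized $f$-approximation that runs in almost-linear time. Apart from $(f\log N)^{O(1)}$ flow computations, the algorithm takes time $N(f\log N)^{O(1)}$, so any faster flow algorithm carries over directly. We leave open whether the same ratio and running time can be obtained deterministically, or for the partial version of VCHC considered in [2].

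## References

[1] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022. arXiv:2203.00671.

[2] W. C. Cheung, M. X. Goemans and S. C. Wong. Improved algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. SODA 2014.

[3] J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM J. Comput.* 36(2), 2006.

[4] R. Dabas, S. Khuller and E. Rivkin. Capacitated partition vertex cover and partition edge cover. arXiv:2512.17844.

[5] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43(2), 2014.

[6] R. Gandhi, E. Halperin, S. Khuller, G. Kortsarz and A. Srinivasan. An improved approximation algorithm for vertex cover with hard capacities. *J. Comput. Syst. Sci.* 72(1), 2006.

[7] S. Guha, R. Hassin, S. Khuller and E. Or. Capacitated vertex covering. *J. Algorithms* 48(1), 2003.

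[8] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM J. Comput.* 31(5), 2002.

[9] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[10] M.-J. Kao. Iterative partial rounding for vertex cover with hard capacities. SODA 2017. arXiv:1606.08667.

[11] M.-J. Kao, H.-L. Tu and D. T. Lee. $O(f)$ bi-approximation for capacitated covering with hard capacities. ISAAC 2016.

[12] R. Khandekar, S. Rao and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM* 56(4), 2009.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74(3), 2008.

[14] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[15] B. Saha and S. Khuller. Set cover revisited: hypergraph cover with hard capacities. ICALP 2012.

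[16] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.

[17] T. Soma, M. Ye and Y. Yoshida. Cut-matching games for bipartiteness ratio of undirected graphs. arXiv:2507.12847.

[18] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26(2), 1978.

[19] S. C. Wong. Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. SODA 2017. arXiv:1606.07861.

## A Proof of Lemma 3.1

Dualizing the covering constraints of LP 3.2 gives

$$\Phi(z)=\max_{\pi\in[0,\Lambda]^E}\mathcal L(z,\pi),$$

$$\mathcal L(z,\pi)=\pi(E)-\sum_{v,J}\nu_{v,J}\big(T_{v,J}(\alpha+\pi)-T_{v,J}(\alpha)\big)=\pi(E)-\sum_iz_ih_i(\pi),\tag{A.1}$$

where

$$h_{v,j}(\pi)=(T_{v,j}-T_{v,j-1})(\alpha+\pi)-(T_{v,j}-T_{v,j-1})(\alpha).$$

The function $T_{v,j}-T_{v,j-1}$ is a sum of order statistics. Hence $h_{v,j}$ is nonnegative and nondecreasing. It follows that $\Phi$ and $F$ are nonincreasing, with values in $[0,\Lambda N]$.

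Optimal node potentials provide a maximizer $\pi$ for $z(x)$. Define

$$g_{v,J}=\sum_{j\le J:\ z_{v,j}(x)<1}h_{v,j}(\pi).$$

For any $x'\ge0$, the difference $z_{v,j}(x')-z_{v,j}(x)$ is at most $\sum_{J\ge j}(x'_{v,J}-x_{v,J})$ if $z_{v,j}(x)<1$, and it is at most $0$ otherwise. Therefore

$$F(x')\ge\mathcal L(z(x'),\pi)\ge F(x)-g\cdot(x'-x).$$

So $-g$ is a subgradient. Since one exists at every point, $F$ is convex.

It remains to prove diminishing returns. The formula

$$T_{v,J}(\pi)=\int_0^\infty\min\big\{Jk_v,\ |\{e\in\delta(v):\pi_e>t\}|\big\}\,dt$$

shows that $T_{v,J}$ is submodular with respect to coordinatewise minimum and maximum. Thus $\mathcal L(z,\cdot)$ is continuous and supermodular, and it has a least maximizer.

Let $z\le z'$, with least maximizers $\pi$ and $\pi'$. The function $\mathcal L(z',\cdot)-\mathcal L(z,\cdot)$ is nonincreasing, so

$$\mathcal L(z',\pi\wedge\pi')-\mathcal L(z',\pi')\ge\mathcal L(z,\pi\wedge\pi')-\mathcal L(z,\pi')\ge\mathcal L(z,\pi)-\mathcal L(z,\pi\vee\pi')\ge0.$$

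Hence $\pi\wedge\pi'$ is a maximizer for $z'$, which means $\pi'\le\pi$.

Consequently, the vector $g(x)$ formed from the least maximizer is nonincreasing in $x$. Diminishing returns now follow from

$$F(x)-F(x+h)=\int_0^1g(x+th)\cdot h\,dt.\qquad\square$$

## B Proof of Lemma 3.3

Fix $v$, and let $y_e=\sum_Jb_{v,J}(e)$. Define a nonincreasing step function $\varphi$ on $[0,\infty)$ by $\varphi=z_{v,j}$ on $[(j-1)k_v,jk_v)$ and $\varphi=0$ from $m_vk_v$ on. By the constraints of LP 3.2, any $h$ of the numbers $y_e$ sum to at most

$$\sum_J\nu_{v,J}\min\{Jk_v,h\}=\int_0^h\varphi.$$

We maintain the invariant that any $h$ unprocessed numbers $y_e$ sum to at most the integral of the current function over $[0,h]$.

Process the positive $y_e$ in decreasing order. Choose the leftmost window $[t,t+1]$ with integral $y_e$; it exists by the invariant and continuity. Give this window to $e$, delete it, and close the gap.

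The invariant survives. For $h\le t$, the new integral over $[0,h]$ is at least $hy_e$. For $h>t$, it equals the old integral over $[0,h+1]$ minus $y_e$.

For each value of $\varphi$, record the length that $e$ received at that value. Distribute these lengths among the copies of $v$ with that value, filling each copy up to $k_v$ before starting the next. This defines profiles with the required properties. The function has at most $L+1$ steps, so each window is found with $L^{O(1)}$ operations. There are $O(L|\delta(v)|+m_v)$ nonzero entries.

For the denominators, look at the deleted set in the original coordinates. Each maximal deleted interval $[t,t+h]$ has integer length, and its integral is a sum of numbers $y_e$. The last window added to it was leftmost. So either $t=0$, or the left limits of $\varphi$ at $t$ and at $t+h$ are distinct values $c>c'$.

In the second case, the integral over $[t,t+h]$ equals $(c'-c)t$ plus an integer combination of values of $z$. Hence $t$ has the integer $D(c-c')$ as a denominator. All recorded lengths are integer combinations of such endpoints and of integers. The product of the $O(L^2)$ possible numbers $D(c-c')$ is therefore a common denominator, for all vertices at once. $\square$

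## C Proof of Lemma 4.2

With $\lambda=1/1.96$, the value $\rho=0.215$ satisfies $\lambda\ln(1/\rho)<0.785=1-\rho$. So Lemma 4.1 gives

$$\mathbb EP\le\Pr[X<r]+0.274.\tag{C.1}$$

Since $\operatorname{Var}X\le r\mu$, Cantelli's inequality gives

$$\Pr[X<r]\le\frac{r\mu}{r\mu+(\mu-r)^2}\le\frac{1.96}{1.96+0.96^2}<0.681.$$

This proves the first claim.

For the second claim, let $B=H-\mu$. We may assume $B<1$. Put $u=\mu-2r$ and $D=\sum_iA_i(1-p_i)$. The hypothesis on $H$ gives $u\ge1-B>0$ and $D\le B$.

*Case $B\le0.49$.* Sort the variables so that $A_1\ge A_2\ge\cdots$. Variable $n$ is switched exactly when $Z_n=0$ and

$$\sum_{i<n}A_i+\sum_{i>n}A_iZ_i<r.$$

The left side is independent of $Z_n$. Its mean is at least $\mu-A_n\ge r+u$, and its variance is at most $A_n\sum_{i>n}A_i(1-p_i)$. By Chebyshev's inequality,

$$\mathbb EP\le\frac1{u^2}\sum_{n<i}A_n(1-p_n)A_i(1-p_i)\le\frac{D^2}{2u^2}\le\frac{B^2}{2(1-B)^2}\le0.96B.$$

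*Case $0.49<B<1$.* By the concavity of $t(1-t)$,

$$\operatorname{Var}X\le r\sum_iA_ip_i(1-p_i)\le\frac{r\mu D}{\mu+D}\le\frac{r\mu B}{\mu+B}\le\frac{r(2r+u)B}{1+2r}.$$

Also $(\mu-r)^2=(r+u)^2\ge(2r+u)(r/2+3u/4)$. Next,

$$(1+2r)\Big(\frac12+\frac{3u}{4r}\Big)\ge\frac12+\frac{3u}2+\sqrt{3u}\ge\frac12+3(1-B),$$

where the last step uses $u\ge1-B$ and $\sqrt{3t}\ge3t/2$ on $[0,1]$. Together these give $\operatorname{Var}X\le B(\mu-r)^2/(3.5-3B)$. Cantelli's inequality and (C.1) now yield

$$\mathbb EP\le\frac{B}{3.5-2B}+0.274.$$

The right side is convex in $B$, and it is less than $0.96B$ at both $B=0.49$ and $B=1$. It is therefore less than $0.96B$ in between. $\square$

## D Proof of Lemma 6.1

Let

$$K=2\ln(8N^2),\qquad T=\lceil2fK\ln(8N)\rceil,\qquad\kappa=\frac1{4f^2T^2}.$$

Assume $n\ge1$, and let $M_0$ be the $n\times n$ identity matrix. For $t=1,\dots,T$, do the following.

1. Draw a uniform vector $\chi\in\{\pm1\}^n$, and compute $g=M_{t-1}\chi$.
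2. Find a maximal matching among the edges inside $\{v:g_v\ge0\}$, and another among the edges inside $\{v:g_v<0\}$.
3. The unmatched vertices on each side form an independent set. If one of these two sets has size at least $\kappa n/2$, return it.
4. Otherwise, let $\mathcal D_t$ be the partition of the vertices into the matching edges and the unmatched singletons. Let $Q_t$ be the orthogonal projection that subtracts from each coordinate the mean over its part. Set $M_t=Q_tM_{t-1}$.

If all rounds finish, return $\emptyset$. The matrices are kept as products of projections. So the algorithm takes $O(fNT^2)$ operations on numbers with $O(T\log f+\log N)$ bits.

For the analysis, let the process run for all $T$ rounds even if a set is found, and put $\Psi_t=\|M_t\|_F^2$.

*The potential becomes small.* Condition on the first $t-1$ rounds. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2N)$, every edge or singleton $D$ satisfies

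$$g(D)^2\le K\|M_{t-1}^{\top}\mathbf1_D\|^2.$$

The vector $g$ does not change sign within a part of $\mathcal D_t$. So in this event,

$$\Psi_{t-1}-\Psi_t=\sum_{D\in\mathcal D_t}\frac{\|M_{t-1}^\top\mathbf1_D\|^2}{|D|}\ge\frac1{fK}\sum_{D\in\mathcal D_t}g(D)^2\ge\frac{\|g\|^2}{fK}.$$

We have $\mathbb E\|g\|^2=\Psi_{t-1}$, and always $\|g\|^2\le N\Psi_{t-1}$. The exceptional event therefore carries at most half of this expectation. Since the potential never increases,

$$\mathbb E\Psi_t\le\Big(1-\frac1{2fK}\Big)\mathbb E\Psi_{t-1}.$$

It follows that $\mathbb E\Psi_T\le1/8$, and so $\Pr[\Psi_T\ge1/4]\le1/2$.

*If no set is found, the potential stays large.* Let $O$ be a vertex cover with $|O|\le(1+\kappa)n/f$. Let $o=f\mathbf1_O-\mathbf1$, so that $\|o\|\ge\sqrt n$.

Consider a round that finds no set. It leaves at most $\kappa n$ vertices unmatched, so it has at least $(1-\kappa)n/f$ matching edges. Each of them satisfies

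$$0\le o(e)=f(|O\cap e|-1)\le f(f-1),$$

and these values sum to at most $2\kappa n$. Therefore

$$\|o-Q_to\|^2=\sum_{D\in\mathcal D_t}\frac{o(D)^2}{|D|}\le(f-1)^2\kappa n+2(f-1)\kappa n\le f^2\kappa n.$$

Now $o-M_to=(o-Q_to)+Q_t(o-M_{t-1}o)$. So if no round finds a set, then

$$\|o-M_To\|\le Tf\sqrt{\kappa n}=\sqrt n/2\le\|o\|/2.$$

This gives $\Psi_T\ge\|M_To\|^2/\|o\|^2\ge1/4$, which happens with probability at most $1/2$. $\square$
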